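# Limits of Dynamic Quantization: An Iterated-Logarithm Bit Overhead for Accelerated Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic gradient quantization varies the number of bits from one iteration to the next. We ask how much this can save when a $b$-bit quantizer is trusted only to have relative error $2^{-b}$. For smooth strongly convex objectives with condition number $\kappa$, the best published guarantee is $O(\sqrt\kappa\log\kappa)$ bits per coordinate for each halving of the error. We give a deterministic dynamic scheme that uses $\sqrt\kappa\,2^{O(\log^*\kappa)}$ bits, where $\log^*$ is the iterated logarithm. We also prove that the iterated logarithm cannot be removed: every deterministic algorithm needs $\Omega(\sqrt\kappa\,(\log^*\kappa)^{1/4})$ bits, however it adapts its bit-widths. Fixed, increasing and decreasing schedules all need $\Omega(\sqrt\kappa\,(\log\kappa)^{1/6})$ bits, so an optimal schedule must be non-monotone. The overhead disappears for quadratic objectives and for randomized schedules.

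## I. Introduction

Workers in a distributed learning system round their gradients before sending them, and the choice of bit-width trades communication against progress. Yan, Huang, Lan and Song [1] posed this choice as the *Dynamic Quantization Problem* (DQP): choose bit-widths $\{b_t\}$ that reach a target accuracy with the fewest bits in total. They solved a relaxation for SGD with stochastic rounding. One of their aims was to decide between two competing heuristics, one of which raises the bit-width during training while the other lowers it.

Their solution optimizes an error bound for one algorithm, so it does not show how far dynamic quantization can go. Even with exact gradients, halving the error takes $\Omega(\sqrt\kappa)$ iterations [2]. The ideal is therefore an accelerated method with $O(1)$ bits per coordinate per iteration on average. Under worst-case rounding errors, the published analyses of acceleration require $\Theta(\log\kappa)$ bits in every iteration [3].

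We study the DQP with worst-case rounding and an unrestricted update rule. Our contributions are the following.

- No deterministic algorithm attains the ideal. Its cost exceeds $\sqrt\kappa$ by a factor $\Omega((\log^*\kappa)^{1/4})$, even though it may request arbitrarily accurate gradients whenever it likes.
- A nested scheme has overhead only $2^{O(\log^*\kappa)}$, in place of $O(\log\kappa)$.
- Every monotone schedule has overhead $\Omega((\log\kappa)^{1/6})$. In this model, both heuristics lose an unbounded factor.
- On quadratics, a predetermined schedule has constant overhead, which is optimal.

## II. Related Work

Kornilov et al. [3] show that acceleration survives a relative gradient error $\delta=O(\kappa^{-1/2})$. This gives the overhead $O(\log\kappa)$ quoted above. Vasin and Gasnikov [4] use quadratics to prove lower bounds for gradient methods at a fixed $\delta$, with the exponent $\pi/(2(\pi-\arcsin\delta))$ in place of $1/2$. Optimized over $\delta=2^{-b}$, that exponent gives an overhead of order $\log\log\kappa$ for fixed bit-widths. Theorem 3 below shows that quadratics give no growing overhead once the bit-width may vary. Vernimmen and Glineur [5] use the relative error model to study mantissa truncation.

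Varying accuracy has been studied for absolute errors in given methods [6], for polynomially priced accuracy [7], and empirically through cyclic precision [8]. Other lower bounds treat worst-case compressors with a fixed parameter [9], or information-limited oracles for nonsmooth losses [10]. We know of no earlier lower bound above $\sqrt\kappa$ for adaptively chosen relative precision.

Our lower bound starts from the resisting oracle of [2], smoothed as in [13]. Our algorithm combines accelerated proximal extragradient steps [14] with recursive regularization [15], [16]. The new ingredients are the adversary of Lemma 1 and the nesting of bit-widths.

## III. Problem Formulation

A server minimizes $F:\mathbb R^d\to\mathbb R$, starting from $x_0$. At iteration $t$ it chooses a point $y_t$ and an integer $b_t\ge1$, both depending on the past. It then receives a quantized gradient $\hat g_t$. Norms are Euclidean and $\log=\log_2$.

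**Assumption 1 (Objective).** $F$ is $L$-smooth and $\mu$-strongly convex, with $L$ and $\mu$ known. We write $\kappa=L/\mu$, $x^*=\arg\min F$ and $F^*=F(x^*)$.

**Assumption 2 (Worst-Case Quantizer).** All that the server knows about the quantizer is
$$\|\hat g_t-\nabla F(y_t)\|\le2^{-b_t}\|\nabla F(y_t)\|.\tag{1}$$

A net of the sphere achieves (1) with $b_t+2$ bits per coordinate, plus the norm. Every rounding outcome of the quantizer in [1] achieves it with $\frac12\log d+O(1)$ further bits per coordinate. We charge $b_t$ for iteration $t$, so the problem is
$$\text{(DQP):}\qquad\min\ \sum_tb_t\quad\text{s.t.}\quad F(\hat x)-F^*\le\epsilon\,[F(x_0)-F^*],$$
where $\hat x$ is the output.

Let $B_{\rm dyn}(\kappa,\epsilon)$ be the least worst-case cost of a deterministic algorithm, the worst case being over dimensions, objectives and answers satisfying (1). Let $B_{\rm mon}(\kappa,\epsilon)$ be the same quantity for algorithms whose bit-widths are nondecreasing or nonincreasing in every run. These include all fixed-bit algorithms.

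There is no sampling noise in this model, so all workers hold the same gradient and one worker suffices. Our lower bounds thus apply to any number of workers and any variance bound in the setting of [1]. Our upper bounds concern the noiseless case.

## IV. Limits of Dynamic Quantization

### A. Lower Bound for Smooth and Strongly Convex Functions

Call $f$ *polyhedral* if it is the maximum of finitely many affine functions, its *pieces*. Put $\lambda=1/(\kappa-1)$ and define
$$\tilde f=f+\tfrac\lambda2\|\cdot\|^2,\qquad F_f(y)=\min_x\{\tilde f(x)+\tfrac12\|x-y\|^2\}.$$
The minimizer $\operatorname{prox}_{\tilde f}(y)$ is $1$-Lipschitz in $y$. The function $F_f$ is $1$-smooth and $(1/\kappa)$-strongly convex. It satisfies $\min F_f=\min\tilde f$ and $\nabla F_f(y)=y-\operatorname{prox}_{\tilde f}(y)$.

We build a hard objective $F_f$ in stages. The next lemma, proved in Appendix A, describes one stage.

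**Lemma 1 (One Stage).** For all sufficiently large $\kappa$ there are $\Delta>0$ and an integer $N=\Theta(\sqrt\kappa\,(\log^*\kappa)^{1/4})$ with the following property. Let $\varphi$ be polyhedral with $\min\varphi=\varphi(0)=-3\Delta$. Let $U$ be a subspace of codimension at least $4N$ that contains the gradients of its pieces.

An adversary can answer adaptive queries until they stop or until $\sum_t b_t\ge N$. It can then produce a polyhedral $\psi$ and a vector $z$, with $z$ and all gradients of $\psi$ in $U^\perp$, such that the following hold for $f=\max\{\varphi,\psi\}$ and $x_t=y_t-\hat g_t$:

(i) $\psi(0)=0$, every piece $\ell$ of $\psi$ has $\langle\nabla\ell,z\rangle\ge1$, and $\lambda\Delta\|z\|^2\le1/6$;

(ii) $f(x_t)\ge-\Delta$ and $F_f(y_t)\ge-\Delta$;

(iii) $\tilde f$ has a subgradient at $x_t$ within distance $2^{-b_t-1}\|\hat g_t\|$ of $\hat g_t$.

The queries, the answers and the gradients of $\psi$ add at most $4N$ dimensions to $U$. For bit-widths that are monotone, apart from a final one-bit query, the same holds with $N=\Theta(\sqrt\kappa\,(\log\kappa)^{1/6})$.

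The idea is as follows. The classical adversary reveals one new orthogonal piece per query. Rounding allows it to add a tiny common vector to many pieces after the fact. This shortens $z$, so (i) holds for a longer stage. The server can prevent this by making an accurate query at a point where many pieces are tight. The adversary covers such points with raised averages of pairs of pieces, and the server must spend queries to wear this cover down.

This contest runs at many time scales, and each query wears down the cover at only $O(1)$ of them. A budget of $N$ bits buys about $N/b$ queries of $b$ bits, while hiding a vector from $b$-bit queries takes about $4^b$ groups of pieces. Successive scales therefore form a tower, and about $\log^*\kappa$ of them fit.

Chaining stages gives our main result, proved in Appendix B.

**Theorem 1 (Lower Bounds).** There are absolute constants $c,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $\epsilon\le1/9$,
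$$B_{\rm dyn}(\kappa,\epsilon)\ge c\sqrt\kappa\,(\log^*\kappa)^{1/4}\log\frac1\epsilon,\qquad B_{\rm mon}(\kappa,\epsilon)\ge c\sqrt\kappa\,(\log\kappa)^{1/6}\log\frac1\epsilon .$$
Both bounds hold in every dimension $d\ge\kappa\log(1/\epsilon)$.

### B. Nested Dynamic Quantization Algorithm

Accurate gradients are needed only to update the momentum. Algorithm 1 updates it only $O(\sqrt\kappa/\log\kappa)$ times. Between updates it recursively solves subproblems of condition number $O(\log^2\kappa)$.

**Algorithm 1:** $\mathrm{NDQ}(F,\mu,L,x)$

1. If $\kappa\le2^{10}$, take $\lceil2\kappa\ln(4\kappa)\rceil$ steps $x\leftarrow x-\hat g/L$ with one-bit gradients and return $x$.
2. Set $S=\lceil\log\log\kappa\rceil$, $\theta=4^S/(2L)$, $m=\lceil8\sqrt\kappa/2^S\rceil$, $x_0=z_0=x$ and $A_0=0$.
3. For $t=1,\dots,m$:
   - set $a_t=\theta t/2$ and $A_t=A_{t-1}+a_t$;
   - set $x_t=\mathrm{Inner}\big((A_{t-1}x_{t-1}+a_tz_{t-1})/A_t\big)$;
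   - get a $\lceil\log\kappa\rceil$-bit gradient $\hat g$ at $x_t$ and set $z_t=z_{t-1}-a_t\hat g$.
4. Return $x_m$.

**Subroutine** $\mathrm{Inner}(y)$. Set $u_0=y$, $\lambda_s=4^{s-S}L$ and $q_0=\frac{\lambda_0}2\|\cdot-y\|^2$. Do the following for $s=0,\dots,S$, then return $u_{S+1}$.

1. Starting from $u_s$, apply $\mathrm{NDQ}(F+q_s,\lambda_s,L+\lambda_s,\cdot)$ five times in succession to obtain $u_{s+1}$.
2. Whenever these runs request $b$ bits at a point $w$, get a $(b+5s+10)$-bit gradient $\hat g$ of $F$ at $w$ and form $v=\hat g+\nabla q_s(w)$. If $\|v\|\le2^{-5s-8}\|\hat g\|$, abandon the runs and set $u_{s+1}=w$. Otherwise answer $v$.
3. Set $q_{s+1}=q_s+\frac{3\lambda_s}2\|\cdot-u_{s+1}\|^2$.

The next two statements are proved in Appendices C and D.

**Lemma 2 (Inner Loop).** Suppose that NDQ halves the distance to the minimizer for all condition numbers up to $1+4^S$. Then $x=\mathrm{Inner}(y)$ satisfies $\langle\nabla F(x),y-x\rangle\ge\theta\|\nabla F(x)\|^2$.

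**Theorem 2 (Upper Bound).** The output $x^+$ of Algorithm 1 satisfies $F(x^+)-F^*\le\frac\mu8\|x-x^*\|^2$, and the algorithm uses $\sqrt\kappa\,2^{O(\log^*\kappa)}$ bits. Hence, for $\epsilon\le1/2$,
$$B_{\rm dyn}(\kappa,\epsilon)\le\sqrt\kappa\;2^{O(\log^*\kappa)}\log\frac1\epsilon .$$

## V. Discussions

### A. Quadratic Objectives

For a quadratic, a sum of past gradients is a multiple of the gradient at the average of the past points. One accurate query therefore measures it. Appendix E applies this to dyadic partial sums, a device borrowed from private counting [17].

**Theorem 3 (Quadratics).** On quadratic objectives, a deterministic algorithm with a predetermined schedule solves the DQP with at most $15\sqrt\kappa\,\lceil\log(1/\epsilon)\rceil$ bits.

This matches the exact-gradient lower bound [2] up to a constant factor.

### B. Randomness and Worker Memory

Known tools show that the first bound of Theorem 1 needs determinism. We use multilevel debiasing [18], which was applied to compression in [19]. At a point with gradient $g$, request answers $\hat g^{(1)},\dots,\hat g^{(J)}$ with $1,\dots,J$ bits, tossing a fair coin after each answer to decide whether to continue. Set
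$$\tilde g=\hat g^{(1)}+\sum_{j=2}^J2^{j-1}\big(\hat g^{(j)}-\hat g^{(j-1)}\big).$$
If the quantizer cannot foresee the coins, then $\mathbb E\tilde g=g$. Also $\|\tilde g\|\le\frac32J\|g\|$, so $\mathbb E\|\tilde g\|^2\le14\|g\|^2$. The expected cost is 4 bits.

Given unbiased estimates with $\mathbb E\|\tilde g\|^2\le\rho\|g\|^2$, accelerated SGD reaches expected relative error $\epsilon$ in $O(\rho\sqrt\kappa\log(1/\epsilon))$ steps [12]. The overhead is therefore constant in expectation.

For the same reason, Theorem 1 does not restrict guarantees in expectation for unbiased rounding, such as those proved in [1]. Nor does it cover workers that store and feed back their rounding errors [11].

### C. Increasing or Decreasing Bit-Widths

Theorems 1 and 2, together with [3], give
$$(\log\kappa)^{1/6-o(1)}\le\frac{B_{\rm mon}(\kappa,\epsilon)}{B_{\rm dyn}(\kappa,\epsilon)}\le O(\log\kappa).$$
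Under worst-case rounding, then, neither direction of adjustment is optimal. Algorithm 1 instead spreads rare accurate gradients throughout the run.

## VI. Conclusion

With worst-case rounding, deterministic dynamic quantization reduces the bit overhead of acceleration from $\log\kappa$ to a function of $\log^*\kappa$, and it cannot reduce it to a constant. Our bounds do not match: the overhead lies between $(\log^*\kappa)^{1/4}$ and $2^{O(\log^*\kappa)}$, and its exact order remains open. The separations are asymptotic, and we make no claim about their size at practical condition numbers.

## References

[1] G. Yan, S.-L. Huang, T. Lan, L. Song, "DQ-SGD: Dynamic quantization in SGD for communication-efficient distributed learning," arXiv:2107.14575.

[2] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[3] N. Kornilov et al., "Intermediate gradient methods with relative inexactness," arXiv:2310.00506.

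[4] A. Vasin, A. Gasnikov, "Applying potential theory to lower bounds for gradient methods with a relative error oracle," arXiv:2611.38643.

[5] P. Vernimmen, F. Glineur, "Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization," arXiv:2506.09730.

[6] G. Van Dessel, F. Glineur, "Optimal inexactness schedules for tunable oracle based methods," arXiv:2309.07787.

[7] A. Paing, A. Jacot, "Convex optimization is free when accuracy is expensive," arXiv:2609.35418.

[8] Y. Fu et al., "CPT: Efficient deep neural network training via cyclic precision," ICLR, 2021.

[9] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612.

[10] M. Menart, A. Nikolov, "On the gradient complexity of private optimization with private oracles," arXiv:2511.13999.

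[11] C.-Y. Lin, V. Kostina, B. Hassibi, "Differentially quantized gradient methods," IEEE Trans. Inf. Theory, 2022.

[12] S. Vaswani, F. Bach, M. Schmidt, "Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron," AISTATS, 2019.

[13] C. Guzmán, A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," J. Complexity, 2015.

[14] R. Monteiro, B. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," SIAM J. Optim., 2013.

[15] Z. Allen-Zhu, "How to make the gradients small stochastically," NeurIPS, 2018.

[16] G. Lan, Y. Ouyang, Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," arXiv:2310.12139.

[17] C. Dwork, M. Naor, T. Pitassi, G. Rothblum, "Differential privacy under continual observation," STOC, 2010.

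[18] C.-H. Rhee, P. Glynn, "Unbiased estimation with square root convergence for SDE models," Oper. Res., 2015.

[19] Z. Zukerman, B. Hamoud, K. Y. Levy, "Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning," ICML, 2025.

## Appendix A: Proof of Lemma 1

### 1. Parameters

For an integer $h$, let $k=h^2$, $\gamma=h^{3/2}$ and $n_0=h$. For the *levels* $i=1,\dots,k$, with thresholds $\bar b_i$, let
$$n_i=32h^7\,4^{\bar b_i}\,n_{i-1},\qquad\beta_i=\frac{2^{-\bar b_i}}{4k\sqrt{2hn_{i-1}}}.$$

- *General case.* Take $h=\lfloor\frac12\sqrt{\log^*\kappa}\rfloor$ and $\bar b_i=hn_{i-1}$. For large $\kappa$ we have $n_i\le2^{2^{n_{i-1}}}$, so $\log^*n_k\le3h^2\le\frac34\log^*\kappa$.
- *Monotone case.* Take $h=\lfloor\frac12(\log\kappa)^{1/3}\rfloor$ and $\bar b_i=h$. For large $\kappa$ we have $n_k\le2^{3h^3}$.

In both cases $n_k\le\kappa^{3/8}$. Let $N$ be the largest multiple of $n_k$ with $168N^2\le h(\kappa-1)$, so that $N=\Theta(\sqrt{h\kappa})$. Put $\Delta=2Nh^3$.

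There are at most $N$ queries. We pad them to exactly $N$ steps with one-bit queries at $0$. A unit vector is *fresh* if it is orthogonal to $U$, to all queries so far, and to all earlier fresh vectors.

### 2. Tokens, pieces and bridges

Cut $\{1,\dots,N\}$ into consecutive blocks of length $n_{i-1}$, the level-$i$ *cells*. Also cut it into blocks of length $n_i$, the level-$i$ *windows*. In each gap $(t,t+1)$ between two level-$i$ cells, place $n_{i-1}/h$ *tokens* of level $i$. Tokens are disjoint open subintervals, each carrying unit mass spread uniformly. There are at most $hN$ tokens in total, and at most $hn_{i-1}$ inside a level-$i$ cell.

Tokens will be deleted over time. Let $\nu(a,a')$ be the current mass of the interval $(a,a')$, which is $0$ if $a\ge a'$. Let $\nu_0$ be the initial mass, and set
$$c_t=(t-1)\gamma^2+k\,\nu_0(1,t).$$
Then $c_t+\gamma^2\le\Delta$ for all $t\le N$.

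From now on, "piece" means a piece of $\psi$. Each piece $\ell$ has a *span* $[\ell^-,\ell^+]$ with integer ends. It *lies in* a cell if both ends belong to that cell. For real $p$, define
$$D_\ell(p)=\nu(\ell^+,p)+k\,\nu(p,\ell^-).$$
For pieces $\ell,m$ with $\nu(\ell^+,m^-)>0$, their *bridge* is the affine function
$$P=\frac{k\ell+m+k\,\nu(\ell^+,m^-)}{k+1},\qquad\text{with span }[\ell^-,m^+].$$
For all $x$ and $p$,
$$P(x)+D_P(p)\le\tfrac k{k+1}\big[\ell(x)+D_\ell(p)\big]+\tfrac1{k+1}\big[m(x)+D_m(p)\big],\tag{2}$$
with equality when $p\in[\ell^+,m^-]$. Indeed, after cancellation (2) reads
$$\nu(p,\ell^-)+\nu(\ell^+,m^-)+\nu(m^+,p)\le\nu(\ell^+,p)+\nu(p,m^-).$$
This is immediate in each of the cases $p<\ell^-$, $\ell^-\le p\le m^+$ and $p>m^+$.

### 3. The adversary

On query $(y_t,b_t)$ the adversary acts as follows.

(a) Choose fresh $v_t,v_t'$. Add the piece $\ell_t=\gamma\langle v_t,\cdot\rangle-c_t$, with span $[t,t]$.

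(b) Let $f^{\rm cur}$ be the maximum of $\varphi$ and the current pieces. Let $\Psi$ be the maximum of all their bridges, or $-\infty$ if there are none. Put
$$f^+=\max\{f^{\rm cur},\ \Psi+\langle v'_t,\cdot\rangle\},\qquad x_t=\operatorname{prox}_{\tilde f^+}(y_t),\qquad f_t=f^+(x_t).$$
Answer $\hat g_t=y_t-x_t$.

(c) For each bridge $P$ with $P(x_t)+\langle v'_t,x_t\rangle=f_t$, add the piece $P+\langle v_t',\cdot\rangle$, with the span of $P$.

(d) Choose a *center* $p_t\in[1,t]$ as in Part 4. Delete all tokens at $\nu$-distance less than $1$ from $p_t$. There are at most three of them.

(e) Process each level-$i$ window that ends at $t$. Call one of its cells *exposed* if a gap separating it from a neighboring cell now has no token. Call a cell *bad* if it is exposed, or if a piece lying in it had positive weight (defined below) at a step $r$ of this window with $b_r>\bar b_i$. The other cells are *good*. Choose a fresh $u$, and *tilt* every piece lying in a good cell of the window by adding $\beta_i\langle u,\cdot\rangle$ to it.

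By optimality of $x_t$, the vector $\hat g_t-\lambda x_t$ is a convex combination of gradients of affine functions that are tight at $x_t$ after (c). Each of these is a piece or belongs to $\varphi$. Fix such a combination and call its coefficients the *weights* at step $t$.

Pieces have nonnegative coefficients on all fresh vectors, and $y_t$ is orthogonal to $v_t$ and $v_t'$. Hence
$$-\gamma\le\langle v_t,x_t\rangle\le0,\qquad-1\le\langle v'_t,x_t\rangle\le0.\tag{3}$$
Later fresh vectors are orthogonal to $x_t$, so later tilts change no value at $x_t$. We let $\psi$ be the maximum of the final pieces. At most $3N$ fresh vectors are used, which gives the dimension claim.

### 4. Consistency

Put $x_0=0$, $f_0=0$ and $p_0=1$. We show that at the end of each step $t$,
$$\ell(x_r)+D_\ell(p_r)\le f_r\qquad\text{for all pieces }\ell\text{ and all }0\le r\le t.\tag{4}$$
Deletions and tilts preserve (4), so two cases remain.

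*New pieces at old points.* For $r=0$, the piece $\ell_t$ satisfies (4) because $c_t\ge k\nu(1,t)$. For $1\le r<t$, (3) and $p_r\le r$ give
$$\ell_t(x_r)+D_{\ell_t}(p_r)\le-c_r-\gamma^2+D_{\ell_r}(p_r)\le\ell_r(x_r)+D_{\ell_r}(p_r)\le f_r .$$
The pieces added in (c) satisfy (4) at old points by (2).

*The new point.* Let $M=\max\{f^{\rm cur}(x_t),\Psi(x_t)\}$. By (3), $M\le f_t+1$. For each piece present in (b), the set
$$J_\ell=\{p\in[1,t]:\ \ell(x_t)+D_\ell(p)\le M\}$$
is a closed interval containing its span.

Any two of these intervals meet. This is clear if there is no mass between the two spans. Otherwise, say $\nu(\ell^+,m^-)>0$. Equality in (2) and $P(x_t)\le M$ show that $J_\ell\cup J_m$ covers $[\ell^+,m^-]$, so the intervals meet by connectedness.

Pairwise intersecting intervals have a common point, which we take as $p_t$. After the deletion in (d), each $D_\ell(p_t)$ has either dropped by at least $1$ or become $0$. Since $\ell(x_t)\le f_t$, this gives (4) for these pieces.

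A bridge used in (c) has $P(x_t)=\Psi(x_t)\ge f_t$, so $P(x_t)=M$. By (2),
$$D_P(p_t)=0\quad\text{already before the deletion.}\tag{5}$$
This proves (4) for the remaining pieces.

It follows that $\psi(0)=0$ and $f(x_t)=f_t\ge\ell_t(x_t)\ge-\Delta$. The final $\ell_t$ has $\ell_t(y_t)=-c_t$ and $\|\nabla\ell_t\|^2\le2\gamma^2$. Hence $F_f(y_t)\ge-c_t-\gamma^2\ge-\Delta$, which proves (ii).

### 5. Few cells are bad

Suppose two pieces have positive weight at step $t$ and lie in different cells of the level-$i$ window containing $t$. By (4), both have $D(p_t)=0$. So no mass remains between them, and both cells are exposed. We have shown:

$(*)$ If a piece of positive weight at step $t$ lies in an unexposed cell of the current window, then no such piece lies in another cell of that window.

We now count the pairs $(t,i)$ for which $t$ belongs to a bad level-$i$ cell. An empty gap between level-$i$ cells has lost its $n_{i-1}/h$ tokens of level $i$, and it exposes $2n_{i-1}$ values of $t$. At most $3N$ tokens are deleted, so exposed cells contribute at most $6hN$ pairs.

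For the other bad cells, note that at most $N/\bar b_i+1$ queries have $b_t>\bar b_i$.

- *General case.* By $(*)$, each such query spoils at most one unexposed level-$i$ cell. This gives at most $\sum_i(N/h+n_{i-1})\le3hN$ pairs.
- *Monotone case.* These queries are consecutive, so the level-$i$ windows containing them have total length at most $N/h+2n_i$. This gives at most $hN+4N\le3hN$ pairs.

Let $\alpha_t\in[0,1]$ be the fraction of levels at which $t$ is in a bad cell. Then
$$\sum_t\alpha_t^2\le\sum_t\alpha_t\le9N/h.\tag{6}$$

### 6. The vector $z$

Define
$$z=\sum_t\frac{\alpha_t}\gamma v_t+\frac2k\sum_tv'_t+\sum_{i=1}^k\frac1{k\beta_i}\sum_{u\text{ of level }i}u .$$
At a given moment, call level $i$ *pending* for $\ell$ if $\ell$ lies in a level-$i$ cell that will be good and whose window has not yet been processed. Let $\pi(\ell)$ be the number of pending levels. We claim that at all times
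$$\langle\nabla\ell,z\rangle\ge1-\pi(\ell)/k.\tag{7}$$
For a newly created $\ell_t$ this is an equality. A tilt raises both sides by $1/k$.

Now let $\ell'$ be created at step $t$ from the bridge of $\ell$ and $m$. Suppose $i$ is the lowest pending level of $\ell$. Then the level-$i$ window containing $\ell^-$ also contains $t$, and hence the span of $\ell'$. This window lies inside one cell of each higher level, so every other pending level of $\ell$ is pending for $\ell'$. Thus $\pi(\ell')\ge\pi(\ell)-1$, which also holds trivially when $\pi(\ell)=0$. Since $\langle\nabla m,z\rangle\ge0$,
$$\langle\nabla\ell',z\rangle\ge\frac k{k+1}\Big(1-\frac{\pi(\ell)}k\Big)+\frac2k\ge1-\frac{\pi(\ell)-1}k\ge1-\frac{\pi(\ell')}k .$$
This proves (7). At the end nothing is pending, so every piece has $\langle\nabla\ell,z\rangle\ge1$.

There are $N/n_i$ windows of level $i$, and $(k\beta_i)^{-2}=n_i/h^6$. With (6),
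$$\|z\|^2\le\frac{9N}{h^4}+\frac{4N}{h^4}+\frac N{h^4},\qquad\text{so}\qquad\lambda\Delta\|z\|^2\le\frac{28N^2}{h(\kappa-1)}\le\frac16 .$$
This proves (i). Evaluating $\tilde f$ at $-3\Delta z$ also gives
$$\min\tilde f\le-3\Delta+\tfrac92\lambda\Delta^2\|z\|^2\le-2\Delta.\tag{8}$$

### 7. The tilts are hidden by rounding

Let $g_t$ be the weighted sum of the gradients of the pieces at step $t$, leaving out those of $\varphi$. Let $e_t$ be the change in this sum caused by all subsequent tilts. Then $\hat g_t+e_t\in\partial\tilde f(x_t)$.

Level $i$ contributes $\beta_iwu$ to $e_t$, where $w$ is the total weight of the pieces lying in good cells of the current window. If $b_t>\bar b_i$, then $w=0$. Otherwise, by $(*)$, all of this weight is in one cell $C$.

Each piece lying in $C$ has coefficient at least $1$ on the fresh vector with which it was created. We count these vectors. There are $n_{i-1}$ of the form $v_r$. By (5), any step that creates a bridge lying in $C$ deletes a token inside $C$. So there are at most $hn_{i-1}$ of the form $v'_r$.

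All coefficients are nonnegative, so Cauchy–Schwarz gives $w\le\sqrt{2hn_{i-1}}\,\|g_t\|$. Summing over the levels,
$$\|e_t\|\le2^{-b_t}\|g_t\|/4.\tag{9}$$

It remains to compare $g_t$ with $\hat g_t$. A tight piece has $\langle\nabla\ell,x_t\rangle=f_t-\ell(0)\ge-\Delta$. Since $g_t\perp U$, it follows that $\langle g_t,\hat g_t\rangle\ge\|g_t\|^2-\lambda\Delta$. Strong convexity, (ii) and (8) give $\|\hat g_t+e_t\|^2\ge2\lambda\Delta$. Therefore
$$\|g_t\|^2\le\|g_t\|\,\|\hat g_t\|+\tfrac12\big(\|\hat g_t\|+\tfrac18\|g_t\|\big)^2,$$
which forces $\|g_t\|\le2\|\hat g_t\|$. With (9), this proves (iii). ∎

## Appendix B: Proof of Theorem 1

Normalize $L=1$ and take the starting point to be $0$. The first stage uses $\varphi\equiv-3\Delta$ and $U=\{0\}$. We treat the algorithm's output as a final one-bit query.

*The answers are valid.* Let $\hat g_t+e_t$ be the subgradient in (iii). Then $x_t=\operatorname{prox}_{\tilde f}(y_t+e_t)$, so
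$$\|\nabla F_f(y_t)-\hat g_t\|\le\|e_t\|\le2^{-b_t-1}\|\hat g_t\|.$$
This implies (1).

*Starting the next stage.* Let $x^\circ$ minimize $\max\{-3\Delta,\psi\}+\frac\lambda2\|\cdot\|^2$. Then $x^\circ\in U^\perp$, so $\varphi(x^\circ)=-3\Delta$. Comparison with the point $-3\Delta z$ gives $\|x^\circ\|\le3\Delta\|z\|$.

By optimality, there are $\omega\in[0,1]$ and a convex combination $\bar\ell$ of pieces of $\psi$ such that $A=\omega\bar\ell-3\Delta(1-\omega)$ satisfies
$$A\le f,\qquad A(x^\circ)=f(x^\circ),\qquad\nabla A=-\lambda x^\circ .$$
By (i), $\omega\le\langle\nabla A,z\rangle\le3\lambda\Delta\|z\|^2\le\frac12$. Hence $f-A\ge(1-\omega)(f+3\Delta)\ge\Delta$ wherever $f\ge-\Delta$.

Change variables to $x'=\sqrt3\,(x-x^\circ)$ and put
$$\varphi'(x')=3\,[f(x)-A(x)]-3\Delta .$$
Then $\min\varphi'=\varphi'(0)=-3\Delta$ and $\tilde\varphi'(x')=3\tilde f(x)+\text{const}$. So $F_{\varphi'}$ is a rescaled copy of $F_f$, and (iii) is preserved. Moreover, $\varphi'\ge0$ at every earlier point $x_t$.

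Run the next stage with $\varphi'$, taking $U$ to be the span of all earlier queries, answers and piece gradients. Earlier points $x_t$ lie in $U$, where the new $\psi$ equals $0$. Taking the maximum with $\psi$ therefore keeps the values and subgradients at those points. By induction, all answers remain valid.

*Counting stages.* Suppose the output is processed in stage $j$. By (ii) and (8), its error in the original units is at least $3^{1-j}\Delta$. The argument above also preserves the value $0$ of $\tilde f$ at the starting point, and later stages only raise the objective. So the initial error is at most $3\Delta$. Solving the DQP thus requires $3^{-j}\le\epsilon$.

Each completed stage costs at least $N$ bits. The total cost is therefore at least
$$N\big(\log_3(1/\epsilon)-1\big)\ge\tfrac N2\log_3(1/\epsilon).$$
To rule out a smaller cost, the adversary needs at most $\log_3(1/\epsilon)$ stages. These fit in $4N\log_3(1/\epsilon)\le\kappa\log(1/\epsilon)$ dimensions. ∎

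## Appendix C: Proof of Lemma 2

Let $\Phi_s=F+q_s$, with minimizer $p_s$, and note that $\nabla^2q_s=\lambda_sI$. Put
$$G=\|\nabla F(p_0)\|=\lambda_0\|y-p_0\|,\qquad r_s=32^{-s}G/\lambda_0 .$$
We show by induction that $\|u_s-p_s\|\le r_s$ and $\|\nabla F(p_s)\|\le2G$. Both hold for $s=0$.

Consider a $b$-bit request at $w$ during phase $s$, and let $\tau=2^{-5s-8}$. By (1),
$$\|v-\nabla\Phi_s(w)\|\le2^{-b-1}\tau\|\hat g\|.$$
If $\|v\|>\tau\|\hat g\|$, this error is at most $2^{-b-1}\|v\|$, so $v$ is a valid $b$-bit answer for $\Phi_s$. If the runs are never abandoned, five halvings give $\|u_{s+1}-p_s\|\le r_{s+1}$.

If they are abandoned at $w$, then $\|\nabla\Phi_s(w)\|\le\frac54\tau\|\hat g\|\le2\tau\|\nabla F(w)\|$. Also
$$\|\nabla F(w)\|\le\|\nabla\Phi_s(w)\|+\|\nabla q_s(p_s)\|+\lambda_s\|w-p_s\|\le2\|\nabla\Phi_s(w)\|+2G .$$
Hence $\|\nabla\Phi_s(w)\|\le8\tau G$, and again $\|u_{s+1}-p_s\|\le8\tau G/\lambda_s\le r_{s+1}$.

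The proximal map of $\Phi_s/(3\lambda_s)$ sends $u_{s+1}$ to $p_{s+1}$ and fixes $p_s$. It is firmly nonexpansive, so both $\|p_{s+1}-u_{s+1}\|$ and $\|p_{s+1}-p_s\|$ are at most $r_{s+1}$. Therefore
$$\|\nabla F(p_{s+1})-\nabla F(p_s)\|=\|\lambda_s(p_{s+1}-p_s)+3\lambda_s(p_{s+1}-u_{s+1})\|\le8^{-s-1}G .$$
These increments sum to at most $G/7$, which completes the induction.

For $x=u_{S+1}$, smoothness gives $\|\nabla F(x)-\nabla F(p_S)\|\le Lr_{S+1}\le8^{-S-1}G$. Write $g=\nabla F(x)$. Summing the increments,
$$\|g-\nabla F(p_0)\|\le G/7,\qquad\lambda_0\|x-p_0\|\le G/31 .$$
Since $\nabla F(p_0)=\lambda_0(y-p_0)$, we get $\|\lambda_0(y-x)-g\|\le G/7+G/31\le\|g\|/2$. Hence $\langle g,y-x\rangle\ge\|g\|^2/(2\lambda_0)=\theta\|g\|^2$. ∎

## Appendix D: Proof of Theorem 2

By strong convexity, the claimed inequality halves the distance to $x^*$ and divides the error by at least four. We prove it by induction on the recursion depth.

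For $\kappa\le2^{10}$, each one-bit step satisfies
$$F(x-\hat g/L)\le F(x)-\frac{\|g\|^2-\|\hat g-g\|^2}{2L}\le F(x)-\frac{3\|g\|^2}{8L},\qquad g=\nabla F(x).\tag{10}$$
The error therefore contracts by a factor $1-3/(4\kappa)$ per step, and by at least $1/(4\kappa)$ in total. Initially it is at most $\frac L2\|x-x^*\|^2$, so the claim holds.

For $\kappa>2^{10}$ we have $1+4^S\le5\log^2\kappa\le\kappa/2$, so Lemma 2 applies. Let
$$E_t=A_t[F(x_t)-F^*]+\tfrac12\|z_t-x^*\|^2 .$$
Let $y$ be the input to Inner at iteration $t$, and let $g=\nabla F(x_t)$. Convexity, Lemma 2 and $a_t^2\le\theta A_t$ give
$$\begin{aligned}A_t[F(x_t)-F^*]-A_{t-1}[F(x_{t-1})-F^*]&\le A_t\langle g,x_t-y\rangle+a_t\langle g,z_{t-1}-x^*\rangle\\&\le-a_t^2\|g\|^2+a_t\langle g,z_{t-1}-x^*\rangle .\end{aligned}$$
Since $\|\hat g-g\|\le\|g\|/\kappa$, expanding $\|z_t-x^*\|^2$ yields
$$E_t-E_{t-1}\le-\tfrac14a_t^2\|g\|^2+\frac{a_t}\kappa\|g\|\,\|z_{t-1}-x^*\|\le\frac2{\kappa^2}E_{t-1}.$$
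As $m\le\kappa$, we get $E_m\le2E_0=\|x-x^*\|^2$. Finally $A_m\ge\theta m^2/4\ge8/\mu$, which proves the inequality.

For the cost, let $\chi(K)$ be the supremum of $\text{bits}/\sqrt\kappa$ over $\kappa\le K$. Serving a $b$-bit request in phase $s$ takes at most $(5s+11)b$ bits. So one call to Inner costs at most
$$\sum_{s=0}^S5(5s+11)\sqrt{1+4^{S-s}}\;\chi(5\log^2\kappa)=O(2^S)\,\chi(5\log^2\kappa).$$
There are $m=O(\sqrt\kappa/2^S)$ calls, each followed by one gradient of $\lceil\log\kappa\rceil\le2^S$ bits. Hence $\chi(K)\le C\chi(5\log^2K)$ for $K>2^{10}$ and an absolute constant $C$. The map $K\mapsto5\log^2K$ falls to $2^{10}$ or below in $O(\log^*K)$ iterations, so $\chi(K)=2^{O(\log^*K)}$. Repeating the algorithm $\lceil\log_4(1/\epsilon)\rceil$ times solves the DQP. ∎

## Appendix E: Proof of Theorem 3

Normalize $L=1$, and let $N=2^J$ be the least power of two with $N^2\ge8\kappa$. Put $\delta_j=2^{-j-1}$, $\eta_{-1}=3/4$ and $\eta_j=\eta_{j-1}/(1+\delta_j)$. Then $\eta_j\ge3/(4e)\ge1/4$.

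Starting from $x_0$, run for $t=0,\dots,N-1$
$$y_t=x_t-d_t,\qquad x_{t+1}=y_t-\hat g_t,\qquad d_t=\sum_I\eta_{\log|I|}\,\hat G_I .$$
Here $\hat g_t$ is a one-bit answer for $g_t=\nabla F(y_t)$. The sum is over the dyadic subintervals $I$ of $\{0,\dots,N-1\}$ that are left children and whose sibling $I'$ contains $t$.

The vector $\hat G_I$ estimates $G_I=\sum_{s\in I}g_s$. For singletons we use $\hat G_{\{s\}}=\hat g_s$. For $|I|=2^j>1$, the gradient is affine, so $G_I=|I|\,\nabla F(\bar y_I)$, where $\bar y_I$ is the average of $y_s$ over $I$. One $(j+1)$-bit query at $\bar y_I$ gives $\|\hat G_I-G_I\|\le\delta_j\|G_I\|$. The total cost is at most $N+\sum_{j\ge1}(j+1)2^{-j-1}N=\frac52N$.

Let $R_j$ be the sum of $\|G_I\|^2$ over all dyadic $I$ of length $2^j$. For siblings of this length,
$$\langle G_{I'},\hat G_I\rangle\ge\tfrac12\|G_I+G_{I'}\|^2-\tfrac{1+\delta_j}2\big(\|G_I\|^2+\|G_{I'}\|^2\big).$$
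Convexity and (10) give $F(x_t)-F(x_{t+1})\ge\frac38\|g_t\|^2+\langle g_t,d_t\rangle$. Summing over $t$ and telescoping in $j$,
$$F(x_0)-F^*\ge\tfrac38R_0+\tfrac12\sum_{j=0}^{J-1}(\eta_jR_{j+1}-\eta_{j-1}R_j)=\tfrac12\eta_{J-1}R_J\ge\frac{N^2}8\|\nabla F(\bar y)\|^2,$$
where $\bar y$ is the average of all the $y_t$. By strong convexity, the right side is at least $\frac{N^2}{4\kappa}[F(\bar y)-F^*]\ge2[F(\bar y)-F^*]$.

Thus $\bar y$ halves the error at a cost of at most $\frac52N\le15\sqrt\kappa$ bits. Restarting from $\bar y$, for $\lceil\log(1/\epsilon)\rceil$ runs in all, proves the theorem. ∎
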